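\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A block wild bootstrap with size error of nearly order $1/T$ for linear relationships between non constant variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\em Abstract:} We study the CUSUM test of a specified linear relation between the innovation variances of a stable VAR model. The innovations are independent, with uniformly bounded densities and moments of all orders. If the bootstrap multipliers are random signs held constant on a slowly growing number of long blocks, the size error is $O(T^{-1+\gamma})$ for every $\gamma>0$. The variances may change arbitrarily from one date to the next, and no asymptotic local power is lost. For piecewise Lipschitz heteroscedasticity and iid standardized innovations, we also compute the $T^{-1/2}$ term in the size of the ordinary wild bootstrap. With Rademacher multipliers it is positive unless the cumulated terms are symmetric. With normal multipliers it is always strictly larger.

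\vspace*{.3cm}\noindent {\em Keywords:} Asymptotic refinements; CUSUM tests; non constant variance; overshoot; wild bootstrap.

\vspace*{.3cm}\noindent {\em JEL codes:} C12; C15; C32.

\section{Introduction}

The variances of many macroeconomic series move over time (see Sensier and van Dijk (2004)). The wild bootstrap of Wu (1986) has become the usual way to calibrate tests for such data, as in Cavaliere and Taylor (2008). Hirukawa and Ra\"{\i}ssi (2020), HR hereafter, apply it to a cumulative sum (CUSUM) of squared residuals from a vector autoregression (VAR), in order to test a linear relation between two variance paths. They establish first order validity and turn to simulations for three further questions. How accurate is the test? Does the law of the multipliers matter? Is it harmless not to re-estimate the VAR in the bootstrap? These questions decide whether the bootstrap is worth using, because the limit process is a time-changed Brownian motion and a simple studentization already gives a first order valid test.

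In this paper we answer them for independent innovations with bounded densities and moments of all orders. Our main result keeps the statistic, computed from least squares residuals, and changes only the multipliers. They become random signs that are constant on long blocks. The size error is then $O(T^{-1+\gamma})$ for every $\gamma>0$, with no regularity in time of the variances or of the shapes of the innovation laws. In the smoother model of HR we also obtain the exact $T^{-1/2}$ term in the size of their own test. It is positive with normal multipliers, and also with Rademacher multipliers unless the cumulated terms are symmetric. Thus blocks almost square the size error, although there is no serial dependence for them to capture.

The reason is that the maximum of a random walk differs from its Brownian limit through the overshoot of the walk over a barrier. Multiplying individual terms changes the mean overshoot. Reversing a whole block preserves it, up to an exchange of the two barriers.

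Block-constant multipliers are not new. Shao (2011) uses them to handle serial dependence, and Zhou (2013) gives a related bootstrap for CUSUM tests. Canay, Romano and Shaikh (2017) justify sign changes of approximately symmetric statistics. These are first order results. For $t$ statistics, Davidson and Flachaire (2008) and Djogbenou, MacKinnon and Nielsen (2019) explain the good behavior of random signs by exact symmetry and by Edgeworth expansions, but such expansions do not cover a maximum of partial sums. Koike (2024) obtains errors of nearly order $1/T$ for high dimensional maxima. His bounds need a well conditioned covariance matrix, while that of the normalized partial sums has smallest eigenvalue of order $1/T$. Overshoot corrections for identically distributed increments are developed by Siegmund (1979, 1985), Blanchet and Glynn (2006), Keener (2013) and Denisov, Tarasov and Wachtel (2026). We need one for time-varying laws, and also conditionally on the data. We know of no published size bound of nearly order $1/T$ for a bootstrap test based on the maximum of a heteroscedastic CUSUM.

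Section \ref{S2} sets out the model and the results. Section \ref{S3} applies them to some examples. The proofs are in Section \ref{S4}.

\section{Testing a linear relation with a refined control of the size}\label{S2}

Let $X_{1-p},\dots,X_T$ be observations of the $d$-variate process
$$X_t=\mu_0+Z_t,\qquad Z_t=\sum_{i=1}^pA_{0i}Z_{t-i}+\Upsilon_t,\qquad 1\le t\le T,$$
where $p$ is known. The laws of the innovations may depend on $T$.

\medskip
\noindent\textbf{Assumption A0: Stability.}\\
$\det(I_d-\sum_iA_{0i}z^i)\ne0$ for $|z|\le1$.

\medskip
\noindent\textbf{Assumption A1: Arbitrary heteroscedasticity.}\\
The $\Upsilon_t$ are independent and centered. They have Lebesgue densities bounded by $c_0$, and $E\|\Upsilon_t\|^q\le c_q$ for every integer $q\ge1$, with constants free of $t$ and $T$. The presample values $Z_{1-p},\dots,Z_0$ are independent of the innovations and obey the same moment bounds.

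\medskip
Fix a nonzero symmetric matrix $\Gamma$ and a number $b_0$, and put $\zeta_t=\Upsilon_t'\Gamma\Upsilon_t-b_0$. We test
$$H_0:\ E\zeta_t=0\quad\mbox{for all }t.$$
The relation $\sigma_{2t}^2=a_0\sigma_{1t}^2+b_0$ of HR corresponds to $\Gamma=\mathrm{diag}(-a_0,1)$. As in their paper, the coefficients are specified by the hypothesis.

Let $\widehat\Upsilon_t$ be the residuals of one least squares fit, with intercept, to the whole sample. Put $\hat\zeta_t=\widehat\Upsilon_t'\Gamma\widehat\Upsilon_t-b_0$. For an array $x=(x_1,\dots,x_T)$ write $\|x\|_*=T^{-1/2}\max_t|\sum_{s\le t}x_s|$. Products of arrays are taken termwise. The statistic and its bootstrap copies are
$$S=\|\hat\zeta\|_*,\qquad S^{(b)}=\|\eta^{(b)}\hat\zeta\|_*,\quad b=1,\dots,B,$$
where the arrays $\eta^{(b)}$ are independent of each other and of the data. Throughout, $B$ and $\alpha\in(0,1)$ are fixed and $j=\alpha(B+1)$ is an integer, as with $B=999$ and $\alpha=5\%$. We reject when $\#\{b:S^{(b)}\ge S\}<j$. Two schemes are compared.
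\begin{itemize}
\item In the {\em ordinary test} of HR, the $\eta_t^{(b)}$ are iid copies of a variable $\eta$. We assume that $\eta$ has mean zero, variance one, all moments finite and no atom at zero.
\item In the {\em block test}, the sample is cut into $K$ consecutive blocks whose lengths differ by at most one. Each $\eta^{(b)}$ is constant on every block, and its $K$ values are independent Rademacher signs. We require
\begin{equation}\label{K}
K/\log^3T\to\infty,\qquad \log K/\log T\to0.
\end{equation}
\end{itemize}
HR point out that resampling blocks would destroy the variance pattern. Here the blocks stay in place.

\begin{theorem}\label{main}
Assume {\bf A0}, {\bf A1}, (\ref{K}) and $H_0$. For every $\gamma>0$,
$$\big|P(\mbox{the block test rejects})-\alpha\big|\le C\,T^{-1+\gamma}.$$
The constant $C$ depends on the laws of the innovations and presample values only through the bounds $c_0,c_1,\dots$
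\end{theorem}

The proof rests on an exact property. Apart from ties, a two-sided sign change test on independent blocks has size $\alpha$ as soon as all the blocks {\em but one} are symmetric. Each block is within about $T^{-1/2}$ of a Gaussian one, so only products of two such discrepancies remain. The effect of estimating the VAR is also of order $T^{-1/2}$, and it cancels by a second symmetry. We do not prove that the exponent $1$ is the best possible for this test.

The refinement has no first order cost in power.

\begin{proposition}\label{power}
Assume {\bf A0}, {\bf A1} and (\ref{K}).
\begin{itemize}
\item[(i)] If $\max_t|E\zeta_t|=O(T^{-1/2})$, the rejection probabilities of the block test and of the ordinary test differ by $o(1)$.
\item[(ii)] If $\liminf_T\max_t|T^{-1}\sum_{s\le t}E\zeta_s|>0$, the block test rejects with probability tending to one.
\end{itemize}
\end{proposition}

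To measure the gain, we now expand the size of the ordinary test in the model of HR.

\medskip
\noindent\textbf{Assumption A2: Piecewise smooth heteroscedasticity under the null.}\\
$\Upsilon_t=G(t/T)\epsilon_t$, where the $\epsilon_t$ are iid and centered, with a bounded density and all moments finite. The function $G$ is Lipschitz on each of finitely many intervals partitioning $(0,1]$, and $G^{-1}$ is bounded. For every $r$, the variable $\zeta(r)=\epsilon_1'G(r)'\Gamma G(r)\epsilon_1-b_0$ has mean zero.

\medskip
For a centered variable $\xi$ with characteristic function $\phi$, define
$$\beta(\xi)=-\frac1\pi\int_0^\infty\log\frac{2|1-\phi(u)|}{u^2E\xi^2}\,\frac{du}{u^2}.$$
Let $W$ be a standard Brownian motion and $H(x,s)=P(\sup_{[0,s]}|W|<x)$. Put $v(r)=\int_0^rE\zeta(s)^2ds$ and $v=v(1)$. Let $\theta_x$ be the first $r$ with $|W(v(r))|=x$, and set
$$\psi_x(s)=\frac2x\sum_{i=1,3,5,\dots}e^{-i^2\pi^2s/(8x^2)},\qquad \Pi(y)=P\{\mathrm{Bin}(B,1-y)<j\}.$$
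We define a positive integrable weight $\omega$ on $(0,1)$, which does not depend on the multipliers, by
$$\omega(r)\,dr=\int_0^\infty\partial_x\{\Pi(H(x,v))\}\,\psi_x(v-v(r))\,P(\theta_x\in dr)\,dx.$$

\begin{theorem}\label{ordinary}
Under {\bf A0}, {\bf A1} and {\bf A2}, the ordinary test rejects with probability
$$\alpha+T^{-1/2}\int_0^1\big\{\beta(\eta\zeta(r))-\beta(\zeta(r))\big\}\,\omega(r)\,dr+o(T^{-1/2}).$$
\end{theorem}

The VAR parameters do not enter the coefficient, which confirms to this order the finding of HR that re-estimation is unnecessary. The multipliers do enter it, and the two laws used by HR are always ranked in the same way.

\begin{proposition}\label{order}
Let $\zeta=\zeta(r)$ be as in {\bf A2}. Let $\eta_R$ be Rademacher and $\eta_N$ standard normal, both independent of $\zeta$. Then $\beta(\eta_R\zeta)\ge\beta(\zeta)$, with equality if and only if $\zeta$ is symmetric. Moreover
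$$\beta(\eta_N\zeta)\ge\beta(\eta_R\zeta)+0.015\,E|\zeta|.$$
\end{proposition}

\section{Illustrations}\label{S3}

The following examples are analytical. Our results are asymptotic and do not select $K$ for a given sample size.

Consider bivariate Gaussian innovations satisfying {\bf A2}. Then $\zeta(r)$ has the law of $\lambda_1z_1^2+\lambda_2z_2^2-b_0$, where $z_1,z_2$ are independent standard normal variables and $\lambda_1+\lambda_2=b_0$.

If $b_0=0$, as in the Monte Carlo design of HR, this law is symmetric. The $T^{-1/2}$ term then vanishes for Rademacher multipliers and is positive for normal multipliers.

If $b_0\ne0$, the third cumulant $8b_0(\lambda_1^2-\lambda_1\lambda_2+\lambda_2^2)$ is not zero. Both ordinary tests are then oversized at the exact order $T^{-1/2}$, even though the VAR is Gaussian. The block test has error $O(T^{-1+\gamma})$ in both cases.

HR also suggest applications to seasonal heteroscedasticity. A variance that repeats every twelve months is not a fixed piecewise Lipschitz function of $t/T$, so it lies outside their assumptions. Theorem \ref{main} covers it, with or without trends and breaks.

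\section{Proofs}\label{S4}

The letters $c,C$ denote positive constants free of $T$. An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(T^{-D})$ for every $D$. We write $U\prec a$, or $U=O_\prec(a)$, if $|U|\le T^\gamma a$ w.o.p.\ for every $\gamma>0$. These bounds are uniform in the time indices. Under (\ref{K}) we have $K\prec1$.

We use two strong approximations. Let $\xi_1,\dots,\xi_n$ be independent and centered, and let $q>4$. They can be constructed together with independent centered Gaussian $g_i$ having the same covariances, so that $E\max_k\|\sum_{i\le k}(\xi_i-g_i)\|^q$ is at most:
\begin{itemize}
\item[(SA1)] $C_q\sum_iE|\xi_i|^q$, if the $\xi_i$ are real (Sakhanenko (1985));
\item[(SA2)] $Cn$, if the dimension is fixed, the $q$th moments are bounded, and the eigenvalues of the covariance matrices are bounded away from zero. This is Theorem 4 of G\"otze and Zaitsev (2009), applied with groups of about $n^{2/q}/\log^2n$ terms.
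\end{itemize}

\subsection{Preliminary results}

\begin{lemma}\label{poly}
Under {\bf A1}, let $Q=\lambda\Upsilon_t'\Gamma\Upsilon_t+y'\Upsilon_t$. Uniformly in $t$, $\lambda\in\mathbb R$ and $y\in\mathbb R^d$,
$$\mathrm{Var}\,Q\ge c(\lambda^2+\|y\|^2),\qquad |Ee^{iQ}|\le1-c\min(\lambda^2,1).$$
\end{lemma}

\noindent{\bf Proof.} The laws allowed by {\bf A1} form a weakly compact set on which all moments are continuous. A nonconstant polynomial has positive variance under each of them. This gives the first bound.

For the second, take $\lambda\neq0$, orthonormal coordinates with $\Gamma_{11}\ne0$, and a fixed cube having probability at least $3/4$ under all these laws. For some $\theta$ we have $1-|Ee^{iQ}|=E\{1-\cos(Q-\theta)\}$. Let $\tau=a\min(|\lambda|,1)$ with $0<a<1$. Call a point bad if $Q-\theta$ is within $\tau$ of $2\pi\mathbb Z$ there.

On a segment of the cube parallel to the first axis, $Q$ is a parabola. Remove the points within $\sqrt a$ of its vertex. On each of the at most two remaining intervals, $|Q'|$ is monotone and at least $c|\lambda|\sqrt a$. The indicator of the bad values, minus its mean $\tau/\pi$, has a primitive bounded by $2\tau$. Changing variables and integrating by parts bounds the bad length by $C\tau+C\tau/(|\lambda|\sqrt a)$. The bad part of the cube therefore has volume at most $C\sqrt a$, and probability at most $1/4$ for a small fixed $a$. Hence $1-|Ee^{iQ}|\ge(1-\cos\tau)/2$.\qed

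\medskip
We next expand the residuals. Put $w_t=(1,Z_{t-1}',\dots,Z_{t-p}')'$, $J=T^{-1}\sum_tw_tw_t'$ and $\Theta=T^{-1/2}\sum_t\Upsilon_tw_t'J^{-1}$. Then
\begin{equation}\label{res}
\hat\zeta_t-\zeta_t=-2T^{-1/2}\Upsilon_t'\Gamma\Theta w_t+T^{-1}w_t'\Theta'\Gamma\Theta w_t.
\end{equation}
The moving average coefficients of $w_t$ decay geometrically. By Burkholder's inequality, the sums of $\Upsilon_tw_t'$ and of $w_tw_t'-Ew_tw_t'$ over an interval $I$ are thus $O(|I|^{1/2})$ in every $L^q$, also with bounded deterministic weights. For $t>p$, the lags in $w_t$ are a fixed invertible transform of the last $p$ innovations plus an independent vector. Hence $Ew_tw_t'\succeq cI$. It follows that $\Theta\prec1$ and $\hat\zeta_t-\zeta_t\prec T^{-1/2}$.

Let $m=\lceil\log^2T\rceil$. Define $\bar w_t$ by keeping, in the moving average expansion of $w_t$, only the constant and those of $\Upsilon_{t-1},\dots,\Upsilon_{t-m}$ that belong to the block of $t$. Then $\sum_t\|w_t-\bar w_t\|\prec1$. Put $\nu_t=\Upsilon_t\bar w_t'$. For any array $n$ of matrices of this size, let $\bar\Theta=T^{-1/2}\sum_sn_s(EJ)^{-1}$ and
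$$q_t(n)=-2T^{-1/2}\mathrm{tr}(\Gamma\bar\Theta n_t')+T^{-1}\mathrm{tr}\{\Gamma\bar\Theta E(w_tw_t')\bar\Theta'\}.$$
For $n=\nu$ we have $\Theta-\bar\Theta\prec T^{-1/2}$. Therefore
\begin{equation}\label{quad}
\|\hat\zeta-\zeta-q(\nu)\|_*\prec T^{-1},\qquad q(-n)=q(n).
\end{equation}
Also, $\|ex\|_*\le2K\|x\|_*$ for every array $e$ of signs that is constant on blocks.

\begin{lemma}\label{couple}
Under the assumptions of Theorem \ref{main}, fix $0<\gamma<1/10$. There is a construction with centered Gaussian vectors $(g_t,\mathrm{vec}\,n_t)$, independent over $t$ and with covariance eigenvalues in $[c,C]$, such that:
\begin{itemize}
\item[(i)] the collections $(\zeta_t,\nu_t,g_t,n_t)$ belonging to the $K$ blocks are independent;
\item[(ii)] $\|\zeta-g\|_*+\|\nu-n\|_*\le T^{-1/2+\gamma}$ with probability $1-O(T^{-2})$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} We use the conditioning device of Berkes, Liu and Wu (2014); see also Karmakar and Wu (2020). Each block is treated separately, which gives (i). The vectors $\chi_t=(\zeta_t,\mathrm{vec}\,\nu_t)$ are martingale differences and depend only on $\Upsilon_{t-m},\dots,\Upsilon_t$. By Lemma \ref{poly}, applied conditionally on the past, their covariances are at least $cI$ after the first $p$ dates of the block.

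Cut the block into segments with lengths between $L=\lceil T^\gamma\rceil$ and $2L$. Let $Y_i$ be the sum of the $\chi_t$ over segment $i$. Let $\mathcal E_i$ consist of the last $m$ innovations of that segment, and put $\mathcal E=(\mathcal E_i)_i$. Given $\mathcal E$, the $Y_i$ are independent, and $\chi_t$ remains a martingale difference at every date outside $\mathcal E$. So $a_i=E(Y_i|\mathcal E)$ depends only on $\mathcal E_i$. The sums over the two halves of segment $i$ are conditionally uncorrelated. Their conditional covariances $V_i'$ and $V_i''$ depend only on $\mathcal E_{i-1}$ and $\mathcal E_i$ respectively.

The terms more than $2m$ dates from the ends of the segment are unaffected by $\mathcal E$ and conditionally uncorrelated with all the others. Hence $V_i',V_i''\succeq cLI$. The other terms have conditional moments $\prec1$, so $E(\|Y_i\|^q|\mathcal E)\le CL^{q/2}$ w.o.p.\ for each fixed $q$.

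Apply (SA2) conditionally to $(Y_i-a_i)/\sqrt L$, using an independent coupling for the exceptional values of $\mathcal E$. This couples the $Y_i$ with
$$a_i+(V_i')^{1/2}z_i'+(V_i'')^{1/2}z_i'',$$
where the $z$'s are independent standard normal vectors, independent of $\mathcal E$. Regroup these terms as
$$Y_i^\circ=a_i+(V_i'')^{1/2}z_i''+(V_{i+1}')^{1/2}z_{i+1}'.$$
Here $(V_1')^{1/2}z_1'$ is added to the first vector, and the final term is omitted from the last. The partial sums change by a single term. The $Y_i^\circ/\sqrt L$ are independent and satisfy the conditions of (SA2), which we apply again. Finally, write each resulting Gaussian vector as a sum of iid Gaussian vectors, one for each date of its segment.

The regrouping and the fluctuations inside segments cost $O_\prec(\sqrt L)$. The two couplings cost at most $\sqrt L\,T^{\gamma/4}$, except with probability $O(T^{1-q\gamma/4})$. Take $q$ large and sum over the blocks.\qed

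\begin{lemma}\label{near}
Let $W_t=T^{-1/2}\sum_{s\le t}g_s$ for $0\le t\le T$, with $g$ as in Lemma \ref{couple}. For $y\ge T^{-1/2}\log T$, let $\mathcal N=\{t:W_t\ge\max W-y\}$. The probability that $\mathcal N$ meets two blocks is at most $CKy$, the date $0$ being counted in the first block. Moreover $E(\mathrm{diam}\,\mathcal N/T)^{1/2}\le Cy\log^3T$.
\end{lemma}

\noindent{\bf Proof.} After interpolating and doubling $y$, it suffices to treat a Brownian motion on $[0,V]$, with $c\le V\le C$. The maxima before and after a fixed time differ by the difference of two independent half-normal variables. One of them has a bounded density. This proves the first assertion.

Let $\varrho$ be the greatest distance from the maximizer to a point of $\mathcal N$. Suppose $2s<\varrho\le4s$, with $s\ge y^2$. Some cell $[is,(i+1)s]$ then separates these two points. So the maxima over $[(i-4)s,is]$ and $[(i+1)s,(i+5)s]$, both intersected with $[0,V]$, differ by at most $y$. This has probability at most $Cy/\sqrt s$, since the difference contains an independent $N(0,s)$ increment.

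W.o.p.\ the oscillation on every interval of length $9s$ is at most $\sqrt s\log T$. The path before $(i-4)s$ must then exceed its value at that time by at most $\sqrt s\log T$, and likewise for the path after $(i+5)s$. These two events have probabilities at most $C(i+1)^{-1/2}\log T$ and $C(V/s-i)^{-1/2}\log T$. The three events involve disjoint increments. Summing over $i$ gives $P(2s<\varrho\le4s)\le Cys^{-1/2}\log^2T$. Multiply by $2\sqrt s$ and sum over the $O(\log T)$ dyadic values of $s$.\qed

\subsection{The block test}

\noindent{\bf Proof of Theorem \ref{main}.} Fix $0<\gamma<1/10$ and put $h=T^{-\gamma}$. Let $\kappa$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $\kappa_h=\kappa(\cdot/h)/h$. Write $\eta^{(0)}\equiv1$, $S^{(0)}=S$, and let $\Psi(s_0,\dots,s_B)$ be the indicator of rejection.

\medskip
\noindent{\em Step 1: a smoothed test.} For $u,u'\in\mathbb R^{B+1}$ define
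$$f(u,u')=\int\Psi\big((\max\{u_b+a_b,\,u_b'-a_b\})_{b=0}^B\big)\prod_b\kappa_h(a_b)\,da.$$
Let $U_b(x)=\max_{0\le t\le T}T^{-1/2}\sum_{s\le t}\eta_s^{(b)}x_s$, and let $\Phi(x)$ be the mean of $f(U(x),U(-x))$ over the multipliers. Thus $\Phi$ is the rejection probability when the starting point of each of the $B+1$ paths is averaged against the signed kernel $\kappa_h$.

The function $f$ is bounded, and
\begin{equation}\label{smooth}
\|\nabla f\|_\infty\le C/h,\qquad \nabla f\mbox{ is Lipschitz with constant }C/h^2.
\end{equation}
To see this, put $r_b=(u_b+u_b')/2$ and $d_b=(u_b-u_b')/2$. Then $f=\int\Psi(s)\prod_bk(s_b-r_b,d_b)\,ds$, where $k(y,d)=\{\kappa_h(y-d)+\kappa_h(y+d)\}1_{y>0}$. As a function of $y$, $\partial_d^ik$ has $L^1$ norm $O(h^{-i})$ and total variation $O(h^{-i-1})$. This bounds all distributional derivatives of $f$ of order at most two, except the $\partial_{r_b}^2f$. Since $\Psi$ is invariant under a common shift, $\sum_b\partial_{r_b}f=0$. Hence $\partial_{r_b}^2f=-\sum_{b'\ne b}\partial_{r_b}\partial_{r_{b'}}f$, which proves (\ref{smooth}).

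Since $\kappa$ is even, $\Phi(-x)=\Phi(x)$. Moreover, the mean of $\Phi(ex)$ over all block signs $e$ equals $\alpha$. Indeed, for uniform $e$ the arrays $e\eta^{(0)},\dots,e\eta^{(B)}$ are iid. For almost every $a$ there are no ties, so exactly $j$ of the $B+1$ coordinates would cause rejection if placed first. By evenness, the mean remains $\alpha$ when the sign of one block is fixed. Consequently
\begin{equation}\label{exact}
E\Phi(x)=\alpha\quad\mbox{if the blocks of $x$ are independent and all but one are symmetric.}
\end{equation}

\medskip
\noindent{\em Step 2: the size of the smoothed test.} Use Lemma \ref{couple} and put $\delta=T^{-1/2+2\gamma}$. For $1\le k\le K$, let $\Delta_k$ equal $\zeta-g$ on block $k$ and zero elsewhere. Let $\Delta_0=q(n)$. Outside an event of probability $O(T^{-2})$, for all block signs $e$ and all intervals $I$,
$$\sum_{k=0}^K\|e\Delta_k\|_*\le\delta,\qquad \|e\{q(\nu)-q(n)\}\|_*\le\delta^2,\qquad T^{-1/2}\Big|\sum_{t\in I}e_tq_t(n)\Big|\le\delta\sqrt{|I|/T}.$$
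The exceptional event will contribute $O(KT^{-2})$, and we work outside it.

Fix the multipliers, and let $U$ be one of the maps $U_b(\pm\,\cdot)$. Let $\mathcal N$ be the set of Lemma \ref{near}, with $y=2\delta$, for the array $\pm\eta^{(b)}g$. This array has the law of $g$. Consider
$$R=U\Big(g+\sum_{k=0}^K\Delta_k\Big)-U(g)-\sum_{k=0}^K\{U(g+\Delta_k)-U(g)\}.$$
We have $|R|\le2\delta$, and all these maxima are attained in $\mathcal N$. Suppose that $\mathcal N$ lies in a single block $k^*$. For $k\ne0,k^*$, the path of $\Delta_k$ is constant on $\mathcal N$, so its contribution to $R$ cancels exactly. The path of $\Delta_0$ varies on $\mathcal N$ by at most $\delta(\mathrm{diam}\,\mathcal N/T)^{1/2}$. Without it, the contribution of $\Delta_{k^*}$ cancels too. Hence $|R|\le2\delta(\mathrm{diam}\,\mathcal N/T)^{1/2}$ in this case. By Lemma \ref{near}, $E|R|\le C\delta^2(K+\log^3T)$. The same bound holds for $U(g+\Delta_0)+U(g-\Delta_0)-2U(g)$.

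Expand $f$ at $(U(g),U(-g))$, using (\ref{smooth}). With errors $O(h^{-2}\delta^2T^\gamma)=O(T^{-1+7\gamma})$, we obtain
\begin{align*}
E\Phi(\zeta+q(\nu))-E\Phi(g)&=\sum_{k=0}^K\{E\Phi(g+\Delta_k)-E\Phi(g)\}+O(T^{-1+7\gamma}),\\
E\Phi(g+\Delta_0)+E\Phi(g-\Delta_0)&=2E\Phi(g)+O(T^{-1+7\gamma}).
\end{align*}
By (\ref{exact}), $E\Phi(g)=E\Phi(g+\Delta_k)=\alpha$ for $k\ge1$. Since $(g,n)$ and $(-g,-n)$ have the same law, and both $q$ and $\Phi$ are even,
$$E\Phi(g+q(n))=E\Phi(-g+q(n))=E\Phi(g-q(n)).$$
So the term $k=0$ is also negligible, and
\begin{equation}\label{smsize}
E\Phi(\zeta+q(\nu))=\alpha+O(T^{-1+7\gamma}).
\end{equation}

\medskip
\noindent{\em Step 3: the first blocks provide the smoothing.} Let $K_0=\lceil2\log T\rceil$, and let $t_0$ be the end of block $K_0$. Let $\mathbf e_k\in\{\pm1\}^{B+1}$ list the values of $\eta^{(0)},\dots,\eta^{(B)}$ on block $k$. A proper subspace contains $\mathbf e_k$ with probability at most $1/2$, and sign vectors span only finitely many subspaces. So $\mathbf e_1,\dots,\mathbf e_{K_0}$ span $\mathbb R^{B+1}$, except with probability $O(1/T)$. Fix multipliers with this property, and set
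$$Y_b=T^{-1/2}\sum_{t\le t_0}\eta_t^{(b)}\zeta_t,\qquad N_b=T^{-1/2}\sum_{t\le t_0}\eta_t^{(b)}\nu_t.$$

Consider the characteristic function of $(Y,N)$ at a point whose $Y$ component $u$ satisfies $\|u\|_\infty\ge1/h$. For some $k\le K_0$ we have $|u'\mathbf e_k|\ge c/h$. Choose at least $cT/(Km)$ dates in block $k$, more than $m$ apart, and condition on all the other innovations. The variable $N$ contains no square of an innovation and no product of two chosen innovations. The phase is therefore a constant plus a sum of independent polynomials as in Lemma \ref{poly}, with $\lambda=T^{-1/2}u'\mathbf e_k$. Whatever the $N$ component, the modulus of the characteristic function is at most $\exp\{-cT^{2\gamma}/(Km)\}$, which is below $\exp(-T^\gamma)$ for large $T$.

Add independent $N(0,T^{-2})$ noise to every coordinate of $(Y,N)$, and call the result $(Y',N')$. Let $\mu$ be its law. Let $\mu_h$ be the convolution of $\mu$ with $\kappa_h$ in each $Y$ coordinate. Their Fourier transforms agree for $\|u\|_\infty\le1/h$. By Fourier inversion, their densities differ by at most $T^C\exp(-T^\gamma)$. Both measures have variation $O(1/T)$ outside the ball of radius $T$. Hence
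\begin{equation}\label{TV}
\|\mu-\mu_h\|_{TV}=O(1/T).
\end{equation}

\medskip
\noindent{\em Step 4: conclusion.} Let $\ell=c_*/\sqrt{\log T}$ with $c_*$ small. Except with probability $O(1/T)$, each normalized path of $\eta^{(b)}(\zeta+q(\nu))$ stays in $[-\ell/4,\ell/4]$ up to $t_0$ and leaves $[-\ell,\ell]$ afterwards. Indeed, by Lemma \ref{couple} it suffices to check this for a Brownian motion, with slightly different constants. The two failure probabilities are then at most $C\exp(-c\ell^2K/K_0)$ and $C\exp(-c/\ell^2)$, and (\ref{K}) applies. On this event, all absolute maxima may be restricted to $t\ge t_0$, even after shifts by $|a_b|\le\ell/4$. The variation of $\kappa_h$ outside this range is $O(1/T)$.

Condition also on the innovations after $t_0$, which are independent of $(Y,N)$. The restricted maximum has the form
$$F_b(Y,N)=\max\{u_b(N)+Y_b,\ u_b'(N)-Y_b\}.$$
Here $u_b$ and $u_b'$ are maxima over $t$ of polynomials of degree at most two with coefficients $\prec1$. Put $S_b'=F_b(Y',N')$. By (\ref{quad}), $\max_b|S^{(b)}-S_b'|\le T^{-1+\gamma}$ with probability $1-O(1/T)$.

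By (\ref{TV}), integrating first over $a_b$, we have $P(|S_b'-S_0'|\le y)\le Cy/h+O(1/T)$ for $b\ge1$. So the rejection probability equals $E\Psi(S')+O(T^{-1+2\gamma})$. By (\ref{TV}) again, and then by (\ref{smooth}),
\begin{align*}
E\Psi(S')&=Ef\big(u(N')+Y',\,u'(N')-Y'\big)+O(1/T)\\
&=E\Phi(\zeta+q(\nu))+O(T^{-1+2\gamma}).
\end{align*}
The theorem follows from (\ref{smsize}), since $\gamma$ is arbitrarily small. All the bounds used are uniform under {\bf A1}.\qed

\medskip
\noindent{\bf Proof of Proposition \ref{power}.} For both schemes, (\ref{res}) gives $\|\eta^{(b)}(\hat\zeta-\zeta)\|_*=o_p(1)$. For bounded deterministic $d_t$ and $0\le b,b'\le B$, Kolmogorov's inequality gives
\begin{equation}\label{orth}
\max_t\Big|T^{-1}\sum_{s\le t}d_s\big(\eta_s^{(b)}\eta_s^{(b')}-1_{b=b'}\big)\Big|=o_p(1).
\end{equation}
In case (i), pass to a subsequence along which $T^{-1}\sum_{t\le Tr}\mathrm{Var}\,\zeta_t$ and $T^{-1/2}\sum_{t\le Tr}E\zeta_t$ converge uniformly, to $V(r)$ and $M(r)$. Apply the functional central limit theorem conditionally on the multipliers, and use (\ref{orth}). Under either scheme the paths converge jointly to $W_0\circ V+M$, $W_1\circ V,\dots,W_B\circ V$, with independent Brownian motions $W_b$. The limiting maxima have no ties, which proves (i). In case (ii), $T^{-1/2}S$ is bounded away from zero in probability, while (\ref{orth}) gives $T^{-1/2}S^{(b)}=o_p(1)$ for $b\ge1$.\qed

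\subsection{The ordinary test}

We treat two cases together.
\begin{itemize}
\item[(a)] $P'=P$, $\xi_t=\zeta_t$ and $\xi(r)=\zeta(r)$.
\item[(b)] $P'$ is the law given the data, $\xi_t=\eta_t\hat\zeta_t$ and $\xi(r)=\eta\zeta(r)$.
\end{itemize}
Put $v_T=T^{-1}\sum_t\mathrm{Var}'\xi_t$.

\begin{lemma}\label{cda}
Under {\bf A0}--{\bf A2}, the functions $\mathcal D_T(x)=\sqrt T\{P'(\|\xi\|_*<x)-H(x,v_T)\}$ are uniformly bounded. They converge locally uniformly on $(0,\infty)$ to
$$\Lambda(x)=E\big[\psi_x(v-v(\theta_x))\,\beta(\xi(\theta_x));\ \theta_x<1\big].$$
In case (b), both statements hold uniformly for data in an event of probability $1-O(1/T)$.
\end{lemma}

\noindent{\bf Proof.} By Markov's inequality, a bound holding w.o.p.\ under the joint law also holds w.o.p.\ under $P'$, outside a negligible set of data. We use finitely many bounds, so the exponents implicit in $\prec$ can be fixed once for all. The integrands below have second moments of polynomial size, so exceptional events can be ignored. W.o.p., the sum of the $\mathrm{Var}'\xi_t$ over any interval $I$ of length at least $T^{1/10}$ is at least $c|I|$, and the cumulated variances divided by $T$ converge uniformly to $v(\cdot)$.

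\medskip
\noindent{\em Step 1: reduction to the overshoot.} We compare the walk with a solution of the heat equation, as Keener (2013) does for iid increments. Put
$$Y_t=T^{-1/2}\sum_{s\le t}\xi_s,\qquad s_0=T^{-2/3},\qquad R_t=s_0+T^{-1}\sum_{s>t}\mathrm{Var}'\xi_s.$$
Let $\tau=\min\{t:|Y_t|\ge x\}$ and $\mathcal O=\sqrt T(|Y_\tau|-x)$. By (SA1), $Y_t$ stays within $\delta\prec T^{-1/2}$ of $W(R_0-R_t)$, and $\delta$ also bounds the oscillation of $W$ between these times. The function $H$ is Lipschitz when its second argument is bounded away from zero. This fact and the reflection principle give, respectively,
\begin{equation}\label{late}
P'(\tau\le T,\ R_\tau\le s)\le C(s+\delta),\qquad P'(\tau>T,\ x-|Y_T|\le y)\le C(y+\delta)^2.
\end{equation}

Let $u(s,y)=E\,\mathrm{sign}\cos\{\pi(y+W(s))/(2x)\}$. This function is even in $y$, with $u(s,0)=H(x,s)$, $u(s,x)=0$ and $\partial_yu(s,x)=-\psi_x(s)$. For $i\ge1$,
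$$|\partial_y^iu(s,y)|\le Cs^{-i/2}\exp\{-(x-|y|)_+^2/(4s)\},$$
and the same bound with $i=0$ holds for $1-u$. Through the coupling, the mean of this bound at $(R_t,Y_{t-1})$ on $\{\tau\ge t\}$ is $\prec R_t^{(1-i)/2}$. Compare each increment with a normal one of the same variance by Taylor's formula. This gives
\begin{align*}
E'u(R_{\tau\wedge T},Y_{\tau\wedge T})-u(R_0,0)
={}&\sum_t\frac{E'\xi_t^3}{6T^{3/2}}E'[\partial_y^3u(R_t,Y_{t-1});\tau\ge t]\\
&+O_\prec\Big(T^{-2}\sum_tR_t^{-3/2}\Big).
\end{align*}
Since $R_t\ge c\{s_0+(T-t)/T\}$, the remainder is $\prec T^{-2/3}$. The Brownian counterpart of each expectation in the sum vanishes, because $\partial_y^3u$ is odd. The coupling changes its argument by at most $\delta$. It changes the survival event only if the Brownian absolute maximum is within $2\delta$ of $x$. The difference is thus $\prec\delta R_t^{-3/2}\sqrt{T/t}$ for $t>2T^{1/10}$, and $O(1)$ for smaller $t$. So the sum is also $\prec T^{-2/3}$.

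By (\ref{late}), $E'[1-u(s_0,Y_T);\tau>T]\prec s_0$. On $\{\tau\le T\}$,
$$u(R_\tau,Y_\tau)=-T^{-1/2}\psi_x(R_\tau)\mathcal O+O_\prec(T^{-1}R_\tau^{-1}),$$
and $E'[R_\tau^{-1};\tau\le T]\prec T^{1/6}$ by (\ref{late}). Finally $u(R_0,0)=H(x,v_T)+O(s_0)$. Uniformly in $x$, therefore,
\begin{equation}\label{over}
\mathcal D_T(x)=E'[\psi_x(R_\tau)\mathcal O;\tau\le T]+o(1).
\end{equation}
As $\psi_x(s)\le Cs^{-1/2}$, (\ref{late}) also yields
\begin{equation}\label{UI}
E'[\psi_x(R_\tau);\ \tau\le T,\ R_\tau\le s]\le C\sqrt s+O_\prec(T^{-1/6}).
\end{equation}

\medskip
\noindent{\em Step 2: the overshoot averaged over levels.} Let $L_\pm$ be the first strict ascending ladder height of a walk with iid increments $\pm\xi(r)$. For a centered continuous law with four moments and satisfying Cram\'er's condition, Siegmund (1985, Theorem 10.55) gives
\begin{equation}\label{sieg}
\rho_\pm(r):=\frac{EL_\pm^2}{2EL_\pm}=\beta(\xi(r))\pm\frac{E\xi(r)^3}{6E\xi(r)^2}.
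\end{equation}
By Lemma \ref{poly}, Cram\'er's condition holds uniformly in $r$. Dominated convergence shows that $\rho_\pm$ are bounded and piecewise continuous.

The moments of $L_\pm$ are bounded uniformly in $r$. Indeed $P(L_+>y)=\int P(\xi(r)>y+z)\,\mathcal V(dz)$, where $\mathcal V$ is the renewal measure of the absolute weak descending ladder heights (Feller (1971, XII.3)). Since $P(\pm\xi(r)>c)\ge c$, the mass of $\mathcal V$ on unit intervals is bounded.

Put $n=\lfloor T^{19/20}\rfloor$, $\Sigma_t=\sum_{n<s\le t}\xi_s$ and $M_t=\max_{n\le s\le t}\Sigma_s$. For $0<z\le M_T$, let $t(z)$ be the first date with $\Sigma_t\ge z$. Cut $(n,T]$ into cells of $\lfloor T^{1/4}\rfloor$ dates, and cut also at the breaks of $G$. Let $\rho_t$ be the value of $\rho_+$ at the first date of the cell of $t$, in rescaled time. Define
$$k(z)=\Sigma_{t(z)}-z-\rho_{t(z)}.$$
Let $N$ count the cells in which $M$ increases. An increase in the $i$th cell requires $M-\Sigma\prec T^{1/8}$ at its start. By the coupling this has probability $\prec i^{-1/2}$, so $E'N\prec T^{3/8}$. We claim that
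\begin{equation}\label{prim}
\sup_{z\le M_T}\Big|\int_0^zk\Big|\prec NT^{1/16}.
\end{equation}

A cell contributes $\sum_t\int_{M_{t-1}\wedge z}^{M_t\wedge z}(M_t-y-\rho_t)\,dy$, which is zero unless $M$ increases there. Within this cell, freeze $G$ at the first date and replace residuals by innovations. Each increment changes by $O_\prec(T^{-1/2})$, and so each $M_t$ changes by $O_\prec(T^{-1/4})$. Each summand is Lipschitz in $(M_{t-1},M_t)$ with constant $\prec1$. The contribution therefore changes by $O_\prec(1)$.

The frozen increments are iid under the joint law. A complete ladder step of height $L_+$ contributes $L_+^2/2-\rho_+L_+$, which is centered. The walk moves by $O_\prec(T^{1/8})$ in the cell, so it makes $O_\prec(T^{1/8})$ ladder steps. By the inequalities of Doob and Rosenthal, all partial sums of these contributions are $\prec T^{1/16}$. The two incomplete steps are $\prec1$. This proves (\ref{prim}).

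\medskip
\noindent{\em Step 3: a fixed level.} For $x<T^{-1/80}$, both probabilities defining $\mathcal D_T(x)$ are $O(1/T)$ by the coupling. For larger $x$, $\tau>n$ w.o.p. The characteristic function $\varphi$ of $\sqrt TY_n$ under $P'$ satisfies
\begin{equation}\label{cf}
|\varphi(u)|\le\exp\{-cn\min(u^2,1)\},\qquad |u|\le T^{1/20}.
\end{equation}
In case (a) this is Lemma \ref{poly}. In case (b), Taylor's formula gives it for $|u|\le T^{-1/10}$. For the remaining $u$, let $\phi_\eta$ be the characteristic function of $\eta$, and let $\eta'$ be an independent copy of $\eta$. Hoeffding's inequality on a fine grid and (\ref{res}) give
$$\sum_{t\le n}\{1-|\phi_\eta(u\hat\zeta_t)|^2\}=\sum_{t\le n}E\{1-\cos(u(\eta-\eta')\zeta_t)\}+O_\prec(T^{1/2}).$$
By Lemma \ref{poly}, the right-hand sum is at least $cn\min(u^2,1)\ge cT^{3/4}$. This proves (\ref{cf}).

Multiply $\varphi$ by a smooth even cutoff that equals one for $|u|\le T^{1/20}/2$ and vanishes for $|u|\ge T^{1/20}$. The inverse Fourier transform $\pi_n$ of the product satisfies $|\pi_n|\le Cn^{-1/2}$ and $|\pi_n'|\le C/n$. By Esseen's smoothing inequality, its primitive is within $CT^{-21/40}$ of the distribution function of $\sqrt TY_n$.

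Replace $\psi_x$ by $\bar\psi=\min(\psi_x,T^{1/160})$. By (\ref{UI}) and $\mathcal O\prec1$, this costs $o(1)$. Condition on the increments after $n$. The values $a$ of $\sqrt TY_n$ for which the walk first exits upwards, by date $T$, form an interval of length at most $M_T\prec\sqrt T$. On this interval, with $z=x\sqrt T-a$,
$$\bar\psi(R_\tau)(\mathcal O-\rho_\tau)=\bar\psi(R_{t(z)})\,k(z).$$
The first factor is monotone in $z$. The overshoot is bounded by $O_\prec(1)$ and has slope $-1$ between upward jumps, while $\rho_{t(z)}$ has at most $N$ jumps. Extended by zero, the product thus has total variation $\prec T^{1/160}(\sqrt T+N)$. Replacing the law of $a$ by $\pi_n(a)da$ therefore costs, in mean, $O_\prec(T^{1/160-1/40})$.

Integrating by parts and using (\ref{prim}), the integral against $\pi_n$ has mean
$$\prec T^{3/8+1/16+1/160}\,(n^{-1/2}+\sqrt T/n)\le CT^{-1/160}.$$
Downward exits are treated in the same way. Hence $\mathcal O$ can be replaced in (\ref{over}) by the frozen value of $\rho_+$ or $\rho_-$, according to the side of exit.

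Now (\ref{UI}) gives the uniform bound on $\mathcal D_T$. For $x_T\to x>0$, the coupling gives convergence of the exit time and side to those of $W(v(\cdot))$, and (\ref{UI}) gives uniform integrability. In the limit the side is a fair sign independent of $\theta_x$. By (\ref{sieg}), the limit of $\mathcal D_T(x_T)$ is $\Lambda(x)$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{ordinary}.} Write $\Lambda_a,\Lambda_b$ for the limits in the two cases of Lemma \ref{cda}. Put $\hat v=T^{-1}\sum_t\hat\zeta_t^2$ and $F(x,s)=\Pi(H(x,s))$. Given the data, the rejection probability is $\Pi(P'(S^{(1)}<S))$. Since $\Pi$ is a polynomial, case (b) shows that its mean is
\begin{equation}\label{assemble}
EF(S,\hat v)+T^{-1/2}\int_0^\infty\partial_xF(x,v)\Lambda_b(x)\,dx+o(T^{-1/2}).
\end{equation}

We claim that $EF(S,\hat v)=EF(\|\zeta\|_*,v)+o(T^{-1/2})$. Consider the normalized partial sums of the martingale differences $(\zeta_t,\ \zeta_t^2-E\zeta_t^2,\ \Upsilon_tw_t')$. Their conditional covariances concentrate around their means. Every subsequence thus has a further subsequence along which they converge to a continuous centered Gaussian process $\mathcal G$. Along it, we may also assume that $T^{-1}\sum_{t\le Tr}w_tw_t'$ and $T^{-1}\sum_t\zeta_tw_t\Upsilon_t'$ have deterministic limits.

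By (\ref{res}), $\sqrt T(\hat v-v)$ converges jointly to a linear functional of $\mathcal G$. Also $\sum_{t\le Tr}(\hat\zeta_t-\zeta_t)$ converges to a continuous process $Q(r)$ that is even in $\mathcal G$. Let $L$ be the first component of $\mathcal G$, and $\vartheta$ the almost surely unique maximizer of $|L|$. Then
$$\sqrt T(S-\|\zeta\|_*)\Rightarrow\mathrm{sign}(L(\vartheta))\,Q(\vartheta).$$
The limit of $\sqrt T\{F(S,\hat v)-F(\|\zeta\|_*,v)\}$ is therefore odd in $\mathcal G$, and so has mean zero. The sequence is bounded in $L^2$, by (\ref{res}) on the event $\{J\succeq cI,\ \hat v\ge v/2\}$, which holds w.o.p. This proves the claim.

In case (a), $v_T=v+O(1/T)$. Since $\int_0^1\Pi=\alpha$, an integration by parts gives
$$EF(\|\zeta\|_*,v)=\alpha-T^{-1/2}\int_0^\infty\partial_xF(x,v)\Lambda_a(x)\,dx+o(T^{-1/2}).$$
Insert this in (\ref{assemble}). The weight $\omega$ is integrable by the Brownian version of (\ref{UI}).\qed

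\medskip
\noindent{\bf Proof of Proposition \ref{order}.} Let $\phi$ be the characteristic function of $\zeta$. Then
$$\pi\{\beta(\eta_R\zeta)-\beta(\zeta)\}=\int_0^\infty\log\frac{|1-\phi(u)|}{1-\mathrm{Re}\,\phi(u)}\,\frac{du}{u^2}.$$
This is nonnegative, and it vanishes exactly when $\phi$ is real.

For the second assertion, put
$$k(s)=1-e^{-s^2/2},\qquad l(s)=\log\frac{1-\cos s}{k(s)},\qquad I(y)=\int_0^y\frac{k(s)l(s)}{s^2}\,ds.$$
We first show that $I(\infty)\ge0.05$ and $I\ge0$. We have $\int_0^\infty s^{-2}\log\{2(1-\cos s)/s^2\}ds=-\pi/2$ and $\beta(\eta_N)=0.58259\ldots$ (Siegmund (1985)). Hence $\int_0^\infty s^{-2}l\ge0.259$. On $(0,2\pi]$, $2(1-\cos s)/s^2\le e^{-s^2/12}$ and $2k(s)/s^2\ge e^{-s^2/4}$. So $l(s)\le s^2/6$, a bound that is immediate for $s>2\pi$. It follows that
$$I(\infty)\ge0.259-\tfrac16\sqrt{\pi/2}>0.05.$$

On $(0,3\pi/2]$ we have $\cos s\le e^{-s^2/2}$, so $I\ge0$ there. Let $y\ge3\pi/2$, and split $l=\log(1-\cos s)-\log k$. The second part contributes less than $10^{-4}$ to $I(\infty)-I(y)$. The first part is nonpositive on $[3\pi/2,5\pi/2]$. Its integral over any interval is at most $\pi\log2$, because its integral over a period is negative. Since $k(s)/s^2$ decreases, the second mean value theorem gives
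$$I(\infty)-I(y)\le10^{-4}+(5\pi/2)^{-2}\pi\log2<0.04.$$
Thus $I\ge0$ everywhere.

Put $\bar k(u)=Ek(u\zeta)$, which increases to one. Jensen's inequality, with weights $k(u\zeta)/\bar k(u)$, gives
\begin{align*}
\pi\{\beta(\eta_N\zeta)-\beta(\eta_R\zeta)\}
&=\int_0^\infty\log\frac{E(1-\cos u\zeta)}{\bar k(u)}\,\frac{du}{u^2}\\
&\ge\int_0^\infty\frac{E\{k(u\zeta)l(u\zeta)\}}{\bar k(u)}\,\frac{du}{u^2}
=E\Big[|\zeta|\int_0^\infty\frac{dI(s)}{\bar k(s/|\zeta|)}\Big].
\end{align*}
Fubini's theorem applies because $\bar k(u)\ge c\min(u^2,1)$, $k(s)l(s)=O(s^4)$ at zero, and $E|\zeta|^3<\infty$. Since $I\ge0$ and $1/\bar k$ decreases to one, an integration by parts shows that the inner integral is at least $I(\infty)$. The result follows from $0.05/\pi>0.015$.\qed

\section*{References}
\begin{description}
\item[]{\sc Berkes, I., Liu, W., and Wu, W.B.} (2014) Koml\'os--Major--Tusn\'ady approximation under dependence. \textit{Annals of Probability} 42, 794-817.
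\item[]{\sc Blanchet, J., and Glynn, P.} (2006) Complete corrected diffusion approximations for the maximum of a random walk. \textit{Annals of Applied Probability} 16, 951-983.
\item[]{\sc Canay, I.A., Romano, J.P., and Shaikh, A.M.} (2017) Randomization tests under an approximate symmetry assumption. \textit{Econometrica} 85, 1013-1030.
\item[]{\sc Cavaliere, G., and Taylor, A.M.R.} (2008) Bootstrap unit root tests for time series with nonstationary volatility. \textit{Econometric Theory} 24, 43-71.
\item[]{\sc Davidson, R., and Flachaire, E.} (2008) The wild bootstrap, tamed at last. \textit{Journal of Econometrics} 146, 162-169.
\item[]{\sc Denisov, D., Tarasov, A., and Wachtel, V.} (2026) Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.
\item[]{\sc Djogbenou, A.A., MacKinnon, J.G., and Nielsen, M.\O.} (2019) Asymptotic theory and wild bootstrap inference with clustered errors. \textit{Journal of Econometrics} 212, 393-412.
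\item[]{\sc Feller, W.} (1971) \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, second edition. Wiley, New York.
\item[]{\sc G\"otze, F., and Zaitsev, A.Yu.} (2009) Bounds for the rate of strong approximation in the multidimensional invariance principle. \textit{Theory of Probability and Its Applications} 53, 59-80.
\item[]{\sc Hirukawa, J., and Ra\"{\i}ssi, H.} (2020) Investigating linear relationships between non constant variances of economic variables. arXiv:2003.12814.
\item[]{\sc Karmakar, S., and Wu, W.B.} (2020) Optimal Gaussian approximation for multiple time series. \textit{Statistica Sinica} 30, 1399-1417.
\item[]{\sc Keener, R.} (2013) Improving Brownian approximations for boundary crossing problems. \textit{Bernoulli} 19, 137-153.
\item[]{\sc Koike, Y.} (2024) High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
\item[]{\sc Sakhanenko, A.I.} (1985) Estimates in an invariance principle. \textit{Trudy Instituta Matematiki} 5, 27-44.
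\item[]{\sc Sensier, M., and van Dijk, D.} (2004) Testing for volatility changes in U.S. macroeconomic time series. \textit{Review of Economics and Statistics} 86, 833-839.
\item[]{\sc Shao, X.} (2011) A bootstrap-assisted spectral test of white noise under unknown dependence. \textit{Journal of Econometrics} 162, 213-224.
\item[]{\sc Siegmund, D.} (1979) Corrected diffusion approximations in certain random walk problems. \textit{Advances in Applied Probability} 11, 701-719.
\item[]{\sc Siegmund, D.} (1985) \textit{Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.
\item[]{\sc Wu, C.F.J.} (1986) Jackknife, bootstrap and other resampling methods in regression analysis. \textit{Annals of Statistics} 14, 1261-1295.
\item[]{\sc Zhou, Z.} (2013) Heteroscedasticity and autocorrelation robust structural change detection. \textit{Journal of the American Statistical Association} 108, 726-740.
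\end{description}

\end{document}
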